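\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,hscale=0.75,vscale=0.79]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\exx}{\mathbf{E}}
\DeclareMathOperator{\prr}{\mathbf{P}}
\DeclareMathOperator{\risk}{R}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\breg}{D}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\hb}{\overline{h}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\hs}{h^{\ast}}
\newcommand{\js}{j^{\ast}}
\newcommand{\Local}{\texttt{Local}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{\textbf{Robust learning with locally adaptive anytime guarantees}}
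\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth convex objectives and gradient noise with finite variance, anytime robust mirror descent gives an error of order $t^{-1/2}$ at the point queried at time $t$, however favorable the objective may be. We give a procedure that keeps this worst-case rate, and whose every query also obeys a bound determined by the sub-level sets of the objective at hand. No horizon or curvature parameter is needed. On a $\mu$-strongly convex objective, the errors of all queries are simultaneously of order $\sigma^{2}\log(t)\log(\log(t)/\delta)/(\mu t)$, with probability $1-\delta$. We prove that the factor $\log t$ is unavoidable for any procedure that keeps the worst-case rate. It is a cost of guaranteeing the queries themselves: if only a reported point is judged, a factor $\log\log t$ suffices.
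\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Consider a learner faced with the problem
\begin{align*}
\min_{h}\,\risk(h),\text{ s.t. } h\in\HH,
\end{align*}
where the convex objective $\risk$ is visible only through noisy gradients. At time $t$ the learner names a point $y_t\in\HH$ and receives a random vector $G_t$. Writing $\exx_{t-1}$ for expectation given the past, we assume only that
\begin{align}\label{eqn:oracle}
\exx_{t-1}G_t=\nabla\risk(y_t),\qquad \exx_{t-1}\|G_t-\nabla\risk(y_t)\|_{\ast}^{2}\le\sigma^{2},
\end{align}
so the feedback may be heavy-tailed. When feedback is obtained by deploying $y_t$, the quality of every query matters. Holland \cite{holland} addressed this by combining the anytime conversion of Cutkosky \cite{cutkosky} with the truncation of Nazin et al.\ \cite{nazin}. The main result there (Theorem 6) is a high-probability bound with leading term $\Delta\sigma\sqrt{\log(\delta^{-1})/T}$ for the point queried at time $T$, where $\Delta$ is the diameter of $\HH$.

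Later work has obtained acceleration without a known horizon \cite{nguyen}, last-iterate bounds for clipped SGD \cite{liulast}, and finer dependence on the noise covariance \cite{das,liurefined}. Closest to our goal, Peng et al.\ \cite[Thm.~9]{peng} bound all queries of a clipped running-average method simultaneously by $\widetilde{O}(t^{-1/2})$. Two gaps remain. (a) The guarantees that cover every query stay at $t^{-1/2}$ on easy objectives, unless the curvature is supplied in advance. (b) The methods that adapt to unknown curvature certify a final output \cite{juditsky,zhu,carmon}, bound an average over queries \cite{wang}, or use exact gradients \cite{jiang}. The two goals conflict, because long steps are needed to cross a flat objective but produce poor queries on a curved one.

In this paper we achieve both goals and determine what this costs. We first build an anytime robust routine that works on a ball and also reports how steep the objective is there (section \ref{sec:design}). We then search over radii using a device we call amplification. A descent direction is estimated accurately once, and a large multiple of it is added to the objective, so that larger radii can be tested with few samples. The result (Theorem \ref{thm:main}) bounds every query by the smaller of an accelerated worst-case rate and a local rate. The latter is $\widetilde{O}(1/t)$ under unknown quadratic growth (Corollary \ref{cor:growth}). It carries one extra factor $\log t$, which we prove necessary (Theorem \ref{thm:lower}) and specific to guarantees on queries (Proposition \ref{prop:output}). To our knowledge, neither the upper bound nor the lower bound was known, even in Euclidean space.

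\section{Preliminaries}\label{sec:prelims}

\paragraph{The underlying space}
Let $(\VV,\|\cdot\|)$ be a reflexive Banach space with dual norm $\|\cdot\|_{\ast}$, and let $\HH\subset\VV$ be closed and convex. Fix a closed, convex, symmetric subset $U$ of the unit ball, and a lower semi-continuous function $\Phi:U\to[0,\Omega]$ that is $1$-strongly convex with respect to $\|\cdot\|$. We write $|\cdot|$ for the gauge of $U$, so that $\|\cdot\|\le|\cdot|$, and put
\begin{align*}
\Delta=\sup_{u,v\in\HH}|u-v|\in(0,\infty),\qquad B(c,r)=\{h\in\HH:|h-c|\le r\}.
\end{align*}
In a Hilbert space, take $U$ to be the unit ball and $\Phi=\|\cdot\|^{2}/2$. Then $|\cdot|=\|\cdot\|$ and $\Omega=1/2$.

The full setting of \cite{holland} is also covered. There $\HH$ has norm diameter $\Delta$ and carries a $\kappa$-strongly convex mirror map with Bregman divergence at most $\Delta_{\Phi}$. Let $\psi$ be the divergence from a fixed point of $\HH$, and take
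\begin{align*}
U=\frac{\HH-\HH}{\Delta},\qquad \Phi(v)=\frac{2}{\kappa\Delta^{2}}\min\{\psi(x)+\psi(x'):x,x'\in\HH,\ x-x'=\Delta v\}.
\end{align*}
This meets our requirements with $\Omega=4\Delta_{\Phi}/(\kappa\Delta^{2})$.

\paragraph{Convexity and smoothness}
The objective $\risk:\VV\to\mathbb{R}$ is convex, and its gradient is $\lambda$-Lipschitz with $\lambda>0$. Let $\hs$ minimize $\risk$ on $\HH$, and write $\gap(h)=\risk(h)-\risk(\hs)$. We call $\hs$ \emph{stationary} if $\nabla\risk(\hs)=0$. The difficulty of a particular objective is measured by
\begin{align}
\nonumber
\Delta_{\risk}(z)&=\sup\{|u-v|:u,v\in\HH,\ \gap(u)\le z,\ \gap(v)\le z\},\\
\label{eqn:modulus}
\omega(\gamma)&=\sup\{z\ge0: z\le\gamma\,\Delta_{\risk}(z)\}.
\end{align}
Thus $\omega(\gamma)$ is the bound $\gamma\Delta$ with the diameter of $\HH$ replaced by that of the relevant sub-level set. It is similar in spirit to the modulus of Zhu et al.\ \cite{zhu}. The function $\omega$ is non-decreasing and $\omega(\gamma)\le\gamma\Delta$. If $\gap(h)\ge\mu|h-\hs|^{q}$ on $\HH$ for some $q>1$, then $\Delta_{\risk}(z)\le2(z/\mu)^{1/q}$, and hence
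\begin{align}\label{eqn:holder}
\omega(\gamma)\le\left((2\gamma)^{q}/\mu\right)^{1/(q-1)}.
\end{align}

\paragraph{Miscellaneous notation}
The letter $C$ denotes absolute constants that may change between occurrences. We write $\breg_f(u;v)=f(u)-f(v)-\ip{\nabla f(v)}{u-v}$. The \emph{slope} of $f$ on $B(c,r)$ is
\begin{align*}
s_f(c,r)=\frac{1}{r}\Big(f(c)-\min_{B(c,r)}f\Big).
\end{align*}
For convex $f$, every $u\in\HH$ satisfies
\begin{align}\label{eqn:slope}
f(c)-f(u)\le s_f(c,r)\max\{r,|u-c|\}.
\end{align}

\paragraph{Anytime conversions}
We use the conversion of \cite{cutkosky,joulani} with an initial weight $w>0$ on a center $c$. Given ancillary iterates $(h_i)$, the main iterates are
\begin{align}\label{eqn:average}
\hb_n=\frac{wc+h_1+\dots+h_n}{w+n},\qquad n\ge0.
\end{align}

\begin{lem}\label{lem:anytime}
If $f$ is convex and differentiable, then for all $u\in\VV$ and $n\ge1$,
\begin{align*}
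(w+n)f(\hb_n)-wf(c)-nf(u)\le\sum_{i=1}^{n}\left[\ip{\nabla f(\hb_i)}{h_i-u}-w\breg_f(\hb_{i-1};\hb_i)\right].
\end{align*}
\end{lem}
\noindent With $u=c$, this says that small regret keeps every main iterate nearly as good as the center.

\section{Anytime robust design on a ball}\label{sec:design}

Algorithm \ref{algo:local} is our basic routine. It receives a ball $B(c,r)$, an accuracy $\gamma>0$, and a \emph{tilt} $g\in\VV^{\ast}$, and works on $f=\risk+\ip{g}{\cdot}$. It moves away from $c$ using optimistic follow-the-regularized-leader (FTRL), and then walks straight back to measure the decrease it achieved.

\begin{algorithm}[t]
\caption{$\Local[c,r,\gamma,g]$.}\label{algo:local}
\begin{algorithmic}
\State Query $m$ times at $c$. Query once more at $\hb_0=c$ and form $\Gb_0$ by (\ref{eqn:process}).
\For{$n=1,\dots,N$}
\State $h_n=\argmin_{h\in B(c,r)}\big[\tau r\,\Phi((h-c)/r)+\ip{\Gb_{n-1}+\sum_{i=1}^{n-1}\Gb_i}{h}\big]$.
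\State Query at $\hb_n$, given by (\ref{eqn:average}), and form $\Gb_n$.
\EndFor
\For{$n=1,\dots,N$}
\State Query at $\hb_{N+n}=\hb_N+(n/N)(c-\hb_N)$ and form $\Gb_{N+n}$.
\EndFor
\State \textbf{return:} $\widehat{h}=\hb_N$, \quad $\widehat{g}=\frac1N\sum_{i=1}^{N}\Gb_i$, \quad $\widehat{s}=\frac{1}{Nr}\sum_{i=N+1}^{2N}\ip{\Gb_i}{c-\hb_N}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Raw feedback process}
The responses need only satisfy (\ref{eqn:oracle}); independence is not assumed. Fix $Q=2^{10}$. Given a confidence parameter $\Lambda\ge\max\{1,\Omega\}$ and an integer window length $m\ge\Lambda$, set
\begin{align}\label{eqn:params}
N=\left\lceil C_0\left(\frac{\sigma^{2}\Lambda}{\gamma^{2}}+\sqrt{\frac{\Lambda m\lambda r}{\gamma}}+m\right)\right\rceil,\quad w=\frac{N}{2Q},\quad \tau=\sigma\sqrt{\frac{N}{\Lambda}}+6\sigma+\frac{6\lambda rm}{w}.
\end{align}
For $C_0\ge1$ these choices give $\Lambda\tau/N\le(7C_0^{-1/2}+12QC_0^{-2})\gamma$. We fix the absolute constant $C_0$ large enough that
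\begin{align}\label{eqn:budget}
73\Lambda\tau\le w\gamma.
\end{align}
One call makes $m+2N+1\le4N$ queries.

\paragraph{Robust feedback design}
The \emph{median} of $m$ vectors is the one among them that is the center of the smallest ball containing more than half of them \cite{nemyud,hsu}. Within a call, let $G_i$ be the response at $\hb_i$, and let the anchor $\widetilde{g}_i$ be the median of the $m$ responses just before it. We truncate as in \cite{nazin,holland}, and then add the tilt:
\begin{align}\label{eqn:process}
\Gb_i=g+\begin{cases}G_i,&\text{if }\|G_i-\widetilde{g}_i\|_{\ast}\le2\tau,\\ \widetilde{g}_i,&\text{otherwise.}\end{cases}
\end{align}
No anchor has to be supplied from outside.

\paragraph{Estimation error under smooth objectives}
Put $e_i=\Gb_i-\nabla f(\hb_i)$. The queries move slowly, so smoothness keeps the anchors accurate. This leads to the following bounds.

\begin{lem}\label{lem:error}
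Suppose $m\ge8(\Lambda+\log(2N+1))$. Given the history before the call, with probability at least $1-6e^{-\Lambda}$ we have, for all $n\le N$,
\begin{align*}
\sum_{i=0}^{N}\|e_i\|_{\ast}^{2}&\le13\Lambda\tau^{2}, & \sum_{i=1}^{n}\ip{e_i}{c-h_i}&\le6\Lambda\tau r,\\
\sup_{v\in U}\sum_{i=1}^{n}\ip{e_i}{v}&\le14\Lambda\tau, & \Big|\sum_{i=N+1}^{2N}\ip{e_i}{c-\hb_N}\Big|&\le6\Lambda\tau r.
\end{align*}
\end{lem}

\paragraph{A general strategy}
We say that a call is \emph{good} if these inequalities hold. The next lemma lists everything we use about a good call.

\begin{lem}\label{lem:local}
In a good call, with $s=s_f(c,r)$, the following hold.
\begin{itemize}
\item[(i)] Every queried point $y$, including $\widehat{h}$, lies in $B(c,r)$ and has $f(y)\le f(c)+\gamma r$.
\item[(ii)] $f(\widehat{h})-\min_{B(c,r)}f\le(s+\gamma)r/(2Q)$.
\item[(iii)] $s/2-\gamma\le\widehat{s}\le2s+\gamma$.
\item[(iv)] $\ip{\widehat{g}}{c-u}\le(2s+\gamma)\max\{r,|u-c|\}$ for all $u\in\HH$.
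\item[(v)] $\ip{\widehat{g}}{c-u}\ge f(c)-f(u)-2sr-\gamma\max\{r,|u-c|\}$ for all $u\in\HH$.
\end{itemize}
\end{lem}
\noindent A call therefore risks an increase of $\gamma r$, and its statistical cost is proportional to $\gamma^{-2}$. Part (v) is a linear lower model of the kind used for validation in \cite{lan}. It applies outside the ball as well.

\section{Locally adaptive learning algorithms}\label{sec:algos}

\subsection{Amplified search over radii}

Suppose we wish to exploit all slopes larger than $\nu$. Starting with a large radius $r$ is unsafe, since $\nu r$ may far exceed the local rate. We could instead start small, and enlarge the radius whenever a slope above $\nu$ is detected. That costs $\nu^{-2}$ at each of logarithmically many radii, which spoils the worst-case rate.

Algorithm \ref{algo:main} avoids the repeated cost. After detecting a slope, it stores the normalized gradient $p=\widehat{g}/\widehat{s}$. It then probes larger radii at a coarse accuracy $\gamma$, with a tilt of order $\gamma p$. A probe that finds a decrease shows that $\gamma r$ is controlled by the current error or by the width of a sub-level set, so the next radius is safe. A probe that finds none shows that the true slope has halved. Fresh measurements are needed only in the second case, and their costs form a geometric series. Each epoch ends with the shrinking balls of Juditsky and Nesterov \cite{juditsky}.

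In epoch $k\ge0$ we use levels $j=0,\dots,k$ and the parameters
\begin{gather*}
\nu_k=2^{-k}(\sigma+\lambda\Delta),\qquad r_j=\Delta Q^{-j},\qquad \Gamma_j=\nu_k\min\{2^{j},\sqrt{k+1}\},\\
\Lambda_k=\Omega+\log\big(32(k+1)^{4}/\delta\big),\qquad m_k=\lceil C_1(\Lambda_k+k)\rceil.
\end{gather*}
All calls in the epoch take $\Lambda=\Lambda_k$ and $m=m_k$. They have $\gamma\ge\nu_k$ and $r\le\Delta$, so $N\le4C_04^{k}m_k$. We can therefore fix an absolute constant $C_1$ for which the hypothesis of Lemma \ref{lem:error} always holds.

\begin{algorithm}[t]
\caption{Locally adaptive anytime robust learning.}\label{algo:main}
\begin{algorithmic}
\State \textbf{inputs:} Bounds $\sigma$ and $\lambda$, confidence level $\delta\in(0,1)$, initial point $y_1\in\HH$.
\State Query $m_0$ times at $y_1$, take the median $\widetilde{g}$, and pick $c\in\argmin_{h\in\HH}\ip{\widetilde{g}}{h}$.
\For{$k=0,1,2,\dots$}
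\State Set $p=0$, $\gamma=\infty$, $\js=0$.
\For{$j=k,k-1,\dots,1$} \Comment{Expansion}
\State Set $\gamma\gets\min\{2\gamma,\Gamma_j\}$.
\State \emph{Probe:} run $\Local[c,r_j,\gamma,96\gamma p]$. If $\widehat{s}\ge3\gamma$, go to the next level.
\Loop
\State \emph{Measure:} run $\Local[c,r_j,\gamma,0]$.
\State If $\widehat{s}\ge17\gamma$, set $p\gets\widehat{g}/\widehat{s}$ and go to the next level.
\State Otherwise, if $\gamma=\nu_k$, set $\js\gets j$ and end the expansion.
\State Otherwise, set $\gamma\gets\max\{\gamma/2,\nu_k\}$.
\EndLoop
\EndFor
\For{$j=\js,\dots,k$} \Comment{Contraction}
\State Run $\Local[c,r_j,\Gamma_{j-\js},0]$ and set $c\gets\widehat{h}$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The target error for epoch $k$ is
\begin{align}\label{eqn:target}
E_k=\min\left\{\nu_k\Delta,\ \ \omega\big(Q^{2}\nu_k\sqrt{k+1}\big)+\nu_kr_k\sqrt{k+1}\right\}.
\end{align}
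This sequence is non-increasing. We put $E_{-1}=E_0=\nu_0\Delta$.

\begin{lem}\label{lem:epoch}
Suppose the first center has $\gap(c)\le6\nu_0\Delta$, and all calls are good. Then for every $k\ge0$:
\begin{itemize}
\item[(a)] the center at the end of epoch $k$ has $\gap(c)\le38E_k$;
\item[(b)] every point $y$ queried in epoch $k$ has $\gap(y)\le CE_{k-1}$;
\item[(c)] the number of queries in epoch $k$ is at most
\begin{align*}
C\left(\frac{\sigma^{2}\Lambda_k}{\nu_k^{2}}+\frac{\sqrt{\Lambda_km_k\lambda E_{k-1}}}{\nu_k}+(k+1)m_k\right).
\end{align*}
\end{itemize}
\end{lem}

\subsection{Guarantees for every query}

Let $y_t$ be the $t$-th point queried by Algorithm \ref{algo:main}, counting queries of every kind. Define
\begin{align*}
L_t=\log(et),\qquad \ell_t=\Omega+\log\frac{eL_t}{\delta},\qquad \zeta_t=\sigma\sqrt{\frac{\ell_t}{t}}+\frac{\lambda\Delta\,\ell_t(\ell_t+L_t)}{t^{2}}.
\end{align*}

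\begin{thm}[Locally adaptive anytime guarantee]\label{thm:main}
Assume (\ref{eqn:oracle}) and the setting of section \ref{sec:prelims}. If $\hs$ is stationary, then with probability at least $1-\delta$, simultaneously for all $t\ge1$,
\begin{align}\label{eqn:main}
\risk(y_t)-\risk(\hs)\le C\min\left\{\Delta\zeta_t,\ \ \omega\big(C\zeta_t\sqrt{L_t}\big)\right\}.
\end{align}
Without stationarity, the same holds for all $t>m_0$ after adding $\Delta\zeta_t(\zeta_t/\nu_0)^{9}$ to the second entry of the minimum.
\end{thm}

\noindent For $t\ge\ell_t$, the first entry is at most $\Delta\sigma\sqrt{\ell_t/t}+2\lambda\Delta^{2}\ell_t/t$. This recovers the rate of \cite[Thm.~6]{holland}, with an accelerated smoothness term and with no horizon or anchor as input.\footnote{The noise term printed in \cite{holland} has no counterpart of $\Omega$. This is immaterial in Hilbert space, but some dependence on $\Omega$ is needed in general. Take $\HH=[-1,1]^{M}$ with the $\ell_\infty$ norm and the Euclidean mirror map, and let $\risk(h)=\|h-u\|_2^{2}/(2M)$ for a uniform sign vector $u$. Let the oracle return $0$, except that with probability $\pi=M/(4T)$ it returns $(h-u)/\pi$ restricted to one uniformly chosen coordinate. Then $\lambda=1$ and $\sigma^{2}\le64T/M$, so the printed bound is $O(M/T+M^{-1/2})$ for fixed $\delta$. But each coordinate is seen with probability at most $1/4$, so every learner has expected error at least $3/8$, while the error never exceeds $2$.} Since (\ref{eqn:main}) holds at all times at once, $\ell_t$ contains a $\log\log t$ term that a single-time bound does not have.

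The second entry is the main improvement. By (\ref{eqn:holder}), growth of any order $q\ge2$ gives the rate $\widetilde{O}(t^{-q/(2q-2)})$ at every query, with $q$ and $\mu$ unknown. This is the exponent known for the final output of methods designed for that growth \cite{juditsky,ramdas}. Under quadratic growth, the dependence on the condition number is accelerated as well.

\begin{cor}[Unknown quadratic growth]\label{cor:growth}
Suppose $\gap(h)\ge(\mu/2)|h-\hs|^{2}$ on $\HH$, with $0<\mu\le\lambda$. With probability at least $1-\delta$, we have $\gap(y_t)\le C\zeta_t^{2}L_t/\mu$ for all $t>m_0$. On the same event, for each $\varepsilon>0$, we have $\gap(y_t)\le\varepsilon$ whenever
\begin{align*}
t\ge C\left(\frac{\sigma^{2}\Lambda L}{\mu\varepsilon}+L^{2}(\Lambda+L)\sqrt{\frac{\lambda}{\mu}}\right),\quad\text{where } L=\log\Big(e+\frac{\nu_0^{2}}{\mu\varepsilon}\Big),\ \ \Lambda=\Omega+\log\frac{eL}{\delta}.
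\end{align*}
\end{cor}

\section{Optimality analysis}\label{sec:lower}

We now ask whether the factor $L_t$ is needed.

\paragraph{Setup}
Fix $T\ge16$ and $0<\delta\le1/16$, and put $\ell=\log(\delta^{-1})$. Let $\HH$ be the Euclidean unit ball in dimension $d\ge T^{2}$. A \emph{$\mu$-instance} consists of a $1$-smooth, $\mu$-strongly convex objective with a stationary point in $\HH$, and an oracle satisfying (\ref{eqn:oracle}) with $\sigma=1$. The learner may be randomized and may know $T$ and $\delta$, but it is not told $\mu$.

\begin{thm}[Cost of guaranteeing the queries]\label{thm:lower}
Let $a,b\ge1$. Suppose that for every $\mu\in(0,1]$ and every $\mu$-instance, the queries of a learner satisfy, with probability at least $1-\delta$,
\begin{align}\label{eqn:promise}
\gap(y_T)\le a\sqrt{\frac{\ell}{T}}\qquad\text{and}\qquad\gap(y_t)\le\frac{b\,\ell}{\mu t}\ \text{ for all }t\le T.
\end{align}
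Then $a^{2}+b\log(2a)\ge\log(T/\ell)/C$. If only the second requirement is imposed, the conclusion holds with $a=\sqrt{b}$.
\end{thm}

\paragraph{Results and discussion}
Take $\log\log T\le\ell\le\sqrt{T}$, so that $\ell_t\le C\ell$ for $t\le T$. By Theorem \ref{thm:main}, together with the trivial bound $\gap\le2$ for $t\le\ell$, Algorithm \ref{algo:main} satisfies (\ref{eqn:promise}) with $a\le C$ and $b\le C\log T$. By Theorem \ref{thm:lower}, bounded $a$ forces $b$ to be at least of order $\log T$. So \emph{the best factor $b$ compatible with the worst-case rate is of order exactly $\log T$}, and it multiplies $\log(\delta^{-1})$.

Even a learner that gives up the worst-case rate needs $b$ of order at least $\log T/\log\log T$. A learner whose queries are not judged can do exponentially better, by a bisection in the style of Carmon and Hinder \cite{carmon}.

\begin{prop}\label{prop:output}
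If $\ell\ge\log\log T$, there is a learner that reports a point $c_t$ at each time such that on every $\mu$-instance, with probability at least $1-\delta$, we have $\gap(c_t)\le C\ell\log\log(T)/(\mu t)$ for all $t\le T$.
\end{prop}
\noindent Locatelli and Carpentier \cite{locatelli} found a related contrast between cumulative and simple regret in continuum-armed bandits.

\section{Future directions}\label{sec:future}

Our procedure needs bounds on $\sigma$ and $\lambda$, and a bounded domain. Its constants are large and it has not been tested empirically, so a practical form of amplification would be of interest. The modulus $\omega$ is defined through diameters, and so offers no gain when the set of minimizers is large. We do not know whether both entries of (\ref{eqn:main}) survive when diameter is replaced by distance to that set. Finally, for fixed $\delta$ and $T\to\infty$, our upper and lower bounds still differ by iterated logarithms.

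\appendix

\section{Technical appendix}

\subsection{Martingale concentration inequalities}

We use two standard facts. If adapted variables satisfy $\exx_{i-1}e^{Y_i}\le e^{\alpha}$, then Ville's maximal inequality gives
\begin{align}\label{eqn:ville}
\prr\Big\{\exists n:\sum_{i\le n}Y_i>n\alpha+\Lambda\Big\}\le e^{-\Lambda}.
\end{align}
If $m$ adapted events each have conditional probability at most $1/4$, then by the Azuma--Hoeffding inequality, at least half of them occur with probability at most $e^{-m/8}$.

\subsection{Convexity and smoothness}

If $f$ is convex on $\VV$ with $\lambda$-Lipschitz gradient, then
\begin{align}\label{eqn:cocoercive}
\|\nabla f(u)-\nabla f(v)\|_{\ast}^{2}\le2\lambda\breg_f(u;v).
\end{align}
Indeed, $0\le\breg_f(u+x;v)\le\breg_f(u;v)+\ip{\nabla f(u)-\nabla f(v)}{x}+\lambda\|x\|^{2}/2$, and we may minimize over $x$.

\subsection{Optimistic FTRL}

The following bound is well known \cite{rakhlin,joulani}. Let $\psi\ge0$ be lower semi-continuous and $\beta$-strongly convex on a closed, bounded, convex set. Given $a_i,b_i\in\VV^{\ast}$, put $F_i=\psi+\ip{a_1+\dots+a_i}{\cdot}$, and let $h_i$ minimize $F_{i-1}+\ip{b_i}{\cdot}$ on the set. Then for every $v$ in the set,
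\begin{align}\label{eqn:ftrl}
\sum_{i=1}^{n}\ip{a_i}{h_i-v}\le\psi(v)+\frac{1}{2\beta}\sum_{i=1}^{n}\|a_i-b_i\|_{\ast}^{2}.
\end{align}
To see this, note that strong convexity gives
\begin{align*}
F_i(x)\ge F_{i-1}(h_i)+\ip{a_i}{h_i}+\ip{a_i-b_i}{x-h_i}+\tfrac{\beta}{2}\|x-h_i\|^{2}.
\end{align*}
Hence $\min F_i\ge\min F_{i-1}+\ip{a_i}{h_i}-\|a_i-b_i\|_{\ast}^{2}/(2\beta)$, and we sum over $i$.

\subsection{Detailed proofs}

\subsubsection{Proofs for gradient estimation error control}

\begin{proof}[Proof of Lemma \ref{lem:error}]
We control the anchors, then a single error, and then the sums.

\paragraph{Step 1: anchors}
If more than half of $m$ vectors lie within $\rho$ of a point, then their median lies within $3\rho$ of it. Indeed, the median is the center of a ball of radius at most $2\rho$ that contains a majority, and two majorities intersect.

Consecutive queries in a call are at most $2r/w$ apart. So the responses defining $\widetilde{g}_i$ have conditional means within $2\lambda rm/w$ of $\nabla\risk(\hb_i)$. Each is further than $2\sigma$ from its mean with conditional probability at most $1/4$. Therefore
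\begin{align}\label{eqn:anchor}
\|\widetilde{g}_i-\nabla\risk(\hb_i)\|_{\ast}\le6\sigma+6\lambda rm/w\le\tau
\end{align}
for all $0\le i\le2N$, except with probability $(2N+1)e^{-m/8}\le e^{-\Lambda}$. Whether (\ref{eqn:anchor}) holds is decided before $G_i$ is drawn. In the rest of the proof we replace $e_i$ by $0$ when it fails.

\paragraph{Step 2: one error}
Assume (\ref{eqn:anchor}) and put $\xi_i=G_i-\nabla\risk(\hb_i)$. Without truncation, $e_i=\xi_i$ and $\|e_i\|_{\ast}\le3\tau$. With truncation, $\|e_i\|_{\ast}\le\tau<\|\xi_i\|_{\ast}$, so $\|e_i-\xi_i\|_{\ast}\le2\|\xi_i\|_{\ast}^{2}/\tau$. Thus
\begin{align*}
\|e_i\|_{\ast}\le3\tau,\qquad\exx_{i-1}\|e_i\|_{\ast}^{2}\le\sigma^{2},\qquad\|\exx_{i-1}e_i\|_{\ast}\le2\sigma^{2}/\tau.
\end{align*}
Also $\sigma^{2}/\tau^{2}\le\Lambda/N$, by (\ref{eqn:params}).

\paragraph{Step 3: sums}
Take $Y_i=\|e_i\|_{\ast}^{2}/(9\tau^{2})$. Since $e^{y}\le1+2y$ on $[0,1]$, (\ref{eqn:ville}) applies with $\alpha=2\Lambda/(9N)$. There are $N+1\le2N$ terms, which gives the bound on $\sum\|e_i\|_{\ast}^{2}$.

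Next let $v_i$ be predictable with $\|v_i\|\le1$, and take $Y_i=\ip{e_i}{v_i}/(3\tau)$. Since $e^{y}\le1+y+y^{2}$ on $[-1,1]$, (\ref{eqn:ville}) applies with $\alpha=\Lambda/N$. So over $N$ consecutive steps, all partial sums of $\ip{e_i}{v_i}$ are at most $6\Lambda\tau$, except with probability $e^{-\Lambda}$.

We use this four times. The choices $v_i=(c-h_i)/r$ on the way out and $v_i=\pm(c-\hb_N)/r$ on the way back give the two bounds involving $r$. For the fourth, as in \cite{njls}, let $v_i\in U$ be the iterates in (\ref{eqn:ftrl}) for $\psi=\tau\Phi$, $a_i=-e_i$ and $b_i=0$. Then for all $v\in U$,
\begin{align*}
\sum_{i=1}^{n}\ip{e_i}{v}\le\tau\Omega+\frac{13\Lambda\tau^{2}}{2\tau}+\sum_{i=1}^{n}\ip{e_i}{v_i}\le14\Lambda\tau.
\end{align*}
In total we have excluded six events, each of probability at most $e^{-\Lambda}$.
\end{proof}

\subsubsection{Proofs of the upper bounds}

\begin{proof}[Proof of Lemma \ref{lem:anytime}]
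Write $g_i=\nabla f(\hb_i)$. The left-hand side vanishes at $n=0$, and its $i$-th increment is
\begin{align*}
&f(\hb_i)-f(u)+(w+i-1)\big(f(\hb_i)-f(\hb_{i-1})\big)\\
&\qquad\le\ip{g_i}{\hb_i-u}+(w+i-1)\big(\ip{g_i}{\hb_i-\hb_{i-1}}-\breg_f(\hb_{i-1};\hb_i)\big).
\end{align*}
Now use $(w+i-1)(\hb_i-\hb_{i-1})=h_i-\hb_i$ and $\breg_f\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
The regularizer in Algorithm \ref{algo:local} is at most $\Lambda\tau r$, and is $\beta$-strongly convex with $\beta=\tau/r\ge2\lambda/w$. By (\ref{eqn:cocoercive}),
\begin{align*}
\|\Gb_i-\Gb_{i-1}\|_{\ast}^{2}\le4\lambda\breg_f(\hb_{i-1};\hb_i)+4\|e_i\|_{\ast}^{2}+4\|e_{i-1}\|_{\ast}^{2}.
\end{align*}
So for $v\in B(c,r)$ and $n\le N$, (\ref{eqn:ftrl}) gives
\begin{align*}
\sum_{i=1}^{n}\ip{\Gb_i}{h_i-v}\le53\Lambda\tau r+w\sum_{i=1}^{n}\breg_f(\hb_{i-1};\hb_i).
\end{align*}
For $u\in\HH$, we decompose
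\begin{align*}
\ip{\nabla f(\hb_i)}{h_i-u}=\ip{\Gb_i}{h_i-v}+\ip{\Gb_i}{v-u}+\ip{e_i}{c-h_i}+\ip{e_i}{u-c}.
\end{align*}
Combining Lemmas \ref{lem:anytime} and \ref{lem:error} with (\ref{eqn:budget}), and noting that $53+6+14=73$, we get
\begin{align}\label{eqn:master}
(w+n)f(\hb_n)-wf(c)-nf(u)\le\sum_{i=1}^{n}\ip{\Gb_i}{v-u}+w\gamma\max\{r,|u-c|\}.
\end{align}

Taking $u=v=c$ proves (i) on the way out, and convexity extends it to the way back. Now let $n=N$, and recall that $w=N/(2Q)$ and $f(c)-f(\widehat{h})\le sr$. Taking $u=v$ to be a minimizer of $f$ on the ball proves (ii). Taking $v=c$ proves (v). Taking $u=c$ gives $\ip{\widehat{g}}{c-v}\le(2s+\gamma)r$ on the ball, and (iv) follows by scaling towards $c$.

For (iii), put $\varphi(x)=f(c+x(\widehat{h}-c))$ and $I=-N^{-1}\sum_{i=0}^{N-1}\varphi'(i/N)$. Lemma \ref{lem:error} gives $|\widehat{s}-I/r|\le6\Lambda\tau/N\le\gamma/2$. By convexity and (ii),
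\begin{align*}
I\ge\varphi(0)-\varphi(1)\ge(s-\gamma)r/2.
\end{align*}
In the other direction, convexity bounds the terms of $I$ with $i\ge1$ by $\varphi(0)-\varphi(1-1/N)\le sr$ in total. Smoothness bounds the remaining term:
\begin{align*}
-\varphi'(0)/N\le\varphi(0)-\varphi(1/N)+\lambda r^{2}/(2N^{2})\le sr+\gamma r/2,
\end{align*}
where we used $N^{2}\ge\lambda r/\gamma$. These estimates prove (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:epoch}]
We argue by induction on $k$. Roman numerals refer to Lemma \ref{lem:local}. Let $c$ be the center at the start of epoch $k$, which stays fixed during the expansion. Write
\begin{align*}
\nu=\nu_k,\qquad\Gamma=\nu\sqrt{k+1},\qquad\epsilon=\gap(c),\qquad s_j=s_{\risk}(c,r_j).
\end{align*}
By induction, $\epsilon\le38E_{k-1}\le76\nu\Delta$. All accuracies used in the epoch lie in $[\nu,\Gamma]$. Let $\gamma_j$ be the last accuracy used at expansion level $j$. A probe or measurement \emph{succeeds} if $\widehat{s}$ reaches its threshold in Algorithm \ref{algo:main}. By (iii), for a measurement at level $j$ with accuracy $\gamma$,
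\begin{align}\label{eqn:test}
\text{success}\implies s_j\ge8\gamma,\qquad\text{failure}\implies s_j\le36\gamma.
\end{align}

\paragraph{Step 1: the stored direction}
Suppose $p=\widehat{g}/\widehat{s}$ is set at level $i$ with accuracy $\gamma$. Then (iii) and $\widehat{s}\ge17\gamma$ give $2s_i+\gamma\le5\widehat{s}$ and $\widehat{s}\le3s_i$. By (iv), at any later level $j<i$ where $p$ is in use,
\begin{align}\label{eqn:pupper}
\ip{p}{c-u}\le5\max\{r_j/Q,|u-c|\}\qquad\text{for all }u\in\HH.
\end{align}
This also holds for the initial value $p=0$.

Suppose in addition that $s_j\ge s_i/2$, and let $u$ minimize $\risk$ on $B(c,r_j)$. By (v) and (\ref{eqn:test}),
\begin{align*}
\ip{\widehat{g}}{c-u}\ge s_ir_j\left(\frac12-\frac2Q-\frac18\right)\ge\frac{s_ir_j}{4}.
\end{align*}
Hence $\ip{p}{c-u}\ge r_j/12$. Since $\risk(u)\le\risk(c)$, the tilted objective of a probe with accuracy $\gamma'$ at level $j$ has slope at least $8\gamma'$. By (iii), the probe succeeds. We have shown:
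\begin{align}\label{eqn:halving}
\text{if a probe at level $j$ fails using the direction set at level $i$, then }s_j<s_i/2.
\end{align}

\paragraph{Step 2: all radii are safe}
We claim that a success at level $j$ implies
\begin{align}\label{eqn:certificate}
\gamma_jr_j\le2\epsilon+\omega(Q^{2}\Gamma).
\end{align}
For a measurement, this follows from $8\gamma_jr_j\le s_jr_j\le\epsilon$. For a probe, (iii) shows that the tilted slope is at least $\gamma_j$. So by (\ref{eqn:pupper}), some $u\in B(c,r_j)$ has
\begin{align*}
0\le\gap(u)\le\epsilon-\gamma_jr_j+480\gamma_j\max\{r_j/Q,|u-c|\}.
\end{align*}
Assume $\gamma_jr_j>2\epsilon$, since otherwise we are done. Then the maximum exceeds $r_j/960>r_j/Q$, so $|u-c|>r_j/960$. Both $u$ and $c$ have gap at most $z=480\gamma_jr_j$. Hence
\begin{align*}
z\le480\cdot960\,\gamma_j\Delta_{\risk}(z)\le Q^{2}\Gamma\Delta_{\risk}(z),
\end{align*}
and (\ref{eqn:modulus}) gives $z\le\omega(Q^{2}\Gamma)$. This proves (\ref{eqn:certificate}).

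Let $Z$ be the largest value of $\gamma r$ over the calls of the epoch. A call at level $k$ has $\gamma r\le\Gamma r_k$. An expansion call at level $j<k$ follows a success at level $j+1$, and has $\gamma r\le2Q\gamma_{j+1}r_{j+1}$. The same is true of the first contraction call if $\js<k$. During the contraction, the products $z_j=\Gamma_{j-\js}r_j$ satisfy
\begin{align}\label{eqn:shrink}
z_{\js}=\nu r_{\js},\qquad z_j/Q\le z_{j+1}\le2z_j/Q.
\end{align}
Finally, every call at level $j$ has $\gamma r\le2^{j}\nu r_j\le\nu\Delta$. Altogether,
\begin{align}\label{eqn:Z}
Z\le4Q\epsilon+2QE_k\le CE_{k-1}.
\end{align}
By (i) and (\ref{eqn:pupper}), every query in the expansion has gap at most $\epsilon+481Z$. By (i) and (\ref{eqn:shrink}), every query in the contraction has gap at most $\epsilon+2Z$. This proves (b).

\paragraph{Step 3: progress}
Let $c_j$ be the center on entering contraction level $j$. Thus $c_{\js}=c$, and $c_{k+1}$ is the final center. If $\js\ge1$, then (\ref{eqn:test}) gives $s_{\js}\le36\nu$.

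First suppose that $\rho=|c-\hs|>r_{\js}$. Then $\js\ge1$, and (\ref{eqn:slope}) gives $\epsilon\le36\nu\rho$. By (i) and (\ref{eqn:shrink}), $\gap(c_{k+1})\le z$ for $z=38\nu\rho$. Since $\Delta_{\risk}(z)\ge\rho$, we get $z\le\omega(38\nu)\le38E_k$.

Now suppose that $\hs\in B(c,r_{\js})$. Then $\epsilon\le76z_{\js}$. For $\js\ge1$ this follows from the slope bound, and for $\js=0$ from the induction hypothesis. If $\hs\in B(c_i,r_i)$ and $\gap(c_i)\le2Qz_i$, then (ii) gives $\gap(c_{i+1})\le2z_i$, which is at most $2Qz_{i+1}$ when $i<k$. Let $j\le k$ be the last index such that $\hs\in B(c_i,r_i)$ for all $\js\le i\le j$. Then $\gap(c_{j+1})\le2z_j$, and (i) with (\ref{eqn:shrink}) gives
\begin{align*}
\gap(c_{k+1})\le3z_j\le3\nu\Delta.
\end{align*}
If $j=k$, then $3z_j\le3\Gamma r_k$. If $j<k$, then $\Delta_{\risk}(3z_j)\ge|c_{j+1}-\hs|>r_j/Q$, so $3z_j\le\omega(3Q\Gamma)$. In both cases $\gap(c_{k+1})\le3E_k$. This proves (a).

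\paragraph{Step 4: cost}
Let $F$ be the set of levels at which the probe fails. At each level of $F$, except possibly the last one visited, a measurement succeeds. There $s_j\ge8\nu$, and $p$ is reset. By (\ref{eqn:halving}), $s_j$ at least halves from each level of $F$ to the next. Hence
\begin{align*}
\sum_{j\in F}\max\{\nu,s_j/72\}^{-2}\le C\nu^{-2}.
\end{align*}
If the accuracy is never halved at level $j$, then $\gamma_j=\min\{2\gamma_{j+1},\Gamma_j\}$, where $\gamma_{k+1}=\infty$. Otherwise $j\in F$, and a measurement with accuracy at most $2\gamma_j$ has failed, so $\gamma_j\ge\max\{\nu,s_j/72\}$. In both cases,
\begin{align*}
\gamma_j^{-2}\le\tfrac14\gamma_{j+1}^{-2}+\Gamma_j^{-2}+\mathbf{1}\{j\in F\}\max\{\nu,s_j/72\}^{-2}.
\end{align*}
Since $\sum_{j=0}^{k}\Gamma_j^{-2}\le3\nu^{-2}$, summing over the visited levels gives $\sum_j\gamma_j^{-2}\le C\nu^{-2}$.

Within a level, the accuracies form a geometric sequence apart from the probe and the last call. So level $j$ contributes at most $4\gamma_j^{-2}$ to $\sum\gamma^{-2}$, and at most $C\sqrt{r_j/\gamma_j}$ to $\sum\sqrt{r/\gamma}$. The ratio $r_j/\gamma_j$ grows by a factor of at least $Q/2$ per expansion level, and never exceeds $r_{\js}/\nu$. During the contraction, $r/\gamma$ starts at $r_{\js}/\nu$ and falls by a factor of at least $Q$ per call. Summing over all calls of the epoch, and using $\nu r_{\js}\le Z$, we obtain
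\begin{align*}
\sum\gamma^{-2}\le\frac{C}{\nu^{2}},\qquad\sum\sqrt{\frac{r}{\gamma}}\le C\sqrt{\frac{r_{\js}}{\nu}}\le\frac{C\sqrt{E_{k-1}}}{\nu}.
\end{align*}
The number of calls is at most $\Gamma^{2}\sum\gamma^{-2}\le C(k+1)$. Substituting in (\ref{eqn:params}) proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We check the hypotheses of Lemma \ref{lem:epoch}, and then convert epochs to time.

\paragraph{Step 1: the good event}
As in the proof of Lemma \ref{lem:error}, the initial median is within $6\sigma$ of $\nabla\risk(y_1)$, except with probability $e^{-\Lambda_0}$. In that case the first center satisfies
\begin{align*}
\risk(c)\le\risk(y_1)+\ip{\nabla\risk(y_1)}{\hs-y_1}+6\sigma\Delta+\lambda\Delta^{2}/2\le\risk(\hs)+6\nu_0\Delta.
\end{align*}
Whatever the responses are, epoch $k$ makes at most $k+3$ calls per level, and so at most $3(k+1)^{2}$ calls in all. The hypotheses of Lemma \ref{lem:epoch} thus fail with probability at most
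\begin{align*}
e^{-\Lambda_0}+\sum_{k\ge0}18(k+1)^{2}e^{-\Lambda_k}\le\frac{1+3\pi^{2}}{32}\,\delta<\delta.
\end{align*}
We assume them from now on.

\paragraph{Step 2: from epochs to time}
Put
\begin{align*}
\theta_k=\frac{\sigma^{2}\Lambda_k}{\nu_k^{2}}+\sqrt{\frac{\Lambda_k(\Lambda_k+k)\lambda\Delta}{\nu_k}}.
\end{align*}
One of $\sigma$ and $\lambda\Delta$ is at least $\nu_0/2$. So $\theta_k\ge2^{k/2}\Lambda_k/4$, and in particular $(k+1)m_k\le C\theta_k$. Also $\theta_{k+1}\ge\sqrt2\,\theta_k$ and $E_{k-1}\le2\nu_k\Delta$. By Lemma \ref{lem:epoch}(c), epoch $k$ therefore ends by time $C_2\theta_k$, for an absolute constant $C_2$.

Given $t>m_0$, let $k$ be the smallest index with $C_2\theta_k\ge t$. Query $t$ belongs to epoch $k$ or a later one, so $\gap(y_t)\le CE_{k-1}$. Minimality of $k$ gives $k+1\le CL_t$, and hence $\Lambda_k\le C\ell_t$. The inequality $C_2\theta_k\ge t$ then gives $\nu_k\le C\zeta_t$. Moreover, for every $i\ge0$,
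\begin{align}\label{eqn:residual}
\nu_ir_i\sqrt{i+1}\le\Delta\nu_i2^{-9i}=\Delta\nu_i(\nu_i/\nu_0)^{9}.
\end{align}
Substituting in (\ref{eqn:target}) proves the statement without stationarity.

\paragraph{Step 3: stationary minimizers}
Some point of $\HH$ is at distance at least $\Delta/3$ from $\hs$. So for any $\gamma>0$, there is $u\in\HH$ with $|u-\hs|=\rho$, where $\rho=\min\{\gamma/\lambda,\Delta/3\}$. Stationarity gives $\gap(u)\le\lambda\rho^{2}/2\le\gamma\rho$. Hence
\begin{align*}
\omega(\gamma)\ge\min\{\gamma^{2}/\lambda,\gamma\Delta/3\}.
\end{align*}
Since $\nu_0\ge\lambda\Delta$, it follows that $\Delta\zeta_t\min\{1,(\zeta_t/\nu_0)^{9}\}\le3\omega(\zeta_t)$, and the extra term can be dropped. Finally, if $t\le m_0$, then $t\le C\ell_t$, so $\zeta_t\ge\lambda\Delta/C$. Thus $\gap(y_t)\le\lambda\Delta^{2}/2\le C\omega(\zeta_t)$, which gives (\ref{eqn:main}) at these times too.
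\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:growth}]
By (\ref{eqn:holder}), $\omega(\gamma)\le8\gamma^{2}/\mu$. The quantity in (\ref{eqn:residual}) is at most $\nu_i^{2}/\lambda\le\nu_i^{2}/\mu$. Hence $E_{k-1}\le C(k+1)\nu_k^{2}/\mu$, and Step 2 above gives the first claim.

By Lemma \ref{lem:epoch}(b), all queries from epoch $k$ onwards have gap at most $C(k+1)\nu_k^{2}/\mu$. Take the first $k$ for which this is at most $\varepsilon$. Then $k+1\le CL$, and either $k=0$ or $\nu_k^{-2}\le CL/(\mu\varepsilon)$. By Lemma \ref{lem:epoch}(c), epoch $i$ makes at most $C(\sigma^{2}\Lambda_i/\nu_i^{2}+(i+1)m_i\sqrt{\lambda/\mu})$ queries. Summing over $i<k$ and adding $m_0$ gives the second claim.
\end{proof}

\subsubsection{Proofs for the optimality analysis}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $T/\ell$ exceeds a large absolute constant and that $a^{2},b\le\log(T/\ell)$, since otherwise the conclusion is immediate. We hide one coordinate behind rare responses, a device used in \cite{arjevani}. Once it is found, the learner must rule out each possible curvature along it before moving further.

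\paragraph{Step 1: the instances}
Put $\gamma=16a\sqrt{\ell/T}$, which we may assume is at most $1/4$. For each $j\ge0$ with $\mu_j=2^{j+1}\gamma\le1$, define $\varphi_j$ up to a constant by
\begin{align*}
\varphi_j'(x)=\begin{cases}x-2\gamma,&x\le\gamma,\\-\gamma+\mu_j(x-\gamma),&x>\gamma.\end{cases}
\end{align*}
For a standard basis vector $v$, write $x=\ip{v}{h}$ and let
\begin{align*}
\risk_{v,j}(h)=\varphi_j(x)+\tfrac12\|h-xv\|^{2}.
\end{align*}
This function is $1$-smooth and $\mu_j$-strongly convex, with stationary point $(\gamma+\gamma/\mu_j)v\in\HH$. If $x\le\gamma$, the oracle returns $h-v/(2\gamma)$ with probability $4\gamma^{2}$, and $h$ otherwise. If $x>\gamma$, it returns $\nabla\risk_{v,j}(h)+\xi v$ with $\xi$ standard normal. In both cases (\ref{eqn:oracle}) holds with $\sigma=1$. We draw $v$ uniformly from the $d$ basis vectors.

\paragraph{Step 2: a silent start}
Let $T_0=\lfloor\ell/(32\gamma^{2})\rfloor=\lfloor T/(8192a^{2})\rfloor$. Let $A$ be the event that $\ip{v}{y_t}\le\gamma$ and $G_t=y_t$ for all $t\le T_0$. When fed the responses $G_t=y_t$, the learner makes queries that depend only on its random seed. At most $T_0/\gamma^{2}\le d/2$ coordinates exceed $\gamma$ in any of the first $T_0$ of these queries. Hence $A$ has probability at least
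\begin{align*}
\tfrac12(1-4\gamma^{2})^{T_0}\ge\tfrac12e^{-8\gamma^{2}T_0}\ge\tfrac12\delta^{1/4}.
\end{align*}
Let $\prr_j$ be the joint law of $v$, the seed and the responses under index $j$, conditioned on $A$. Up to time $T_0$ this law does not depend on $j$. Under $\prr_j$, the guarantee (\ref{eqn:promise}) fails with probability at most $2\delta^{3/4}\le\sqrt{\delta}$.

\paragraph{Step 3: crossing times}
Define
\begin{align*}
z_t=(\ip{v}{y_t}-\gamma)_{+},\qquad\kappa_t=\gamma+\sqrt{2b\ell/t},\qquad S_j=\min\{t>T_0:\mu_jz_t>\kappa_t\}.
\end{align*}
Under index $j$, strong convexity and the second requirement of (\ref{eqn:promise}) give $\mu_jz_t\le\kappa_t$ for all $t\le T$. So $\prr_j\{S_j\le T\}\le\sqrt{\delta}$.

Under index $0$, the first requirement reads $\gap(y_T)\le\gamma/16$. Since $\mu_0=2\gamma$, this forces $z_T\ge1/4$. Also $\kappa_T\le2\gamma\sqrt{b}$. Therefore $\prr_0\{S_j\le T\}\ge3/4$ for every $j$ in
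\begin{align*}
\mathcal{J}=\{j:2^{j}>4\sqrt{b},\ \mu_j\le1\}.
\end{align*}
Our standing assumptions give $|\mathcal{J}|\ge\log(T/\ell)/4$.

\paragraph{Step 4: change of measure}
We use the standard argument for stopped experiments \cite{kaufmann}. The event $\{S_j\le T\}$ is determined by $v$, the seed and the responses received before time $\min\{S_j,T\}$. Given the past, the laws of $G_t$ under indices $0$ and $j$ have Kullback--Leibler divergence $(\mu_j-\mu_0)^{2}z_t^{2}/2\le\mu_j^{2}z_t^{2}/2$. The divergence between Bernoulli laws with means $\pi$ and $\pi'$ is at least $\pi\log(1/\pi')-\log2$. So for $j\in\mathcal{J}$, the chain rule and data processing give
\begin{align*}
\frac12\exx_{\prr_0}\sum_{t=T_0+1}^{T}\mathbf{1}\{t<S_j\}\,\mu_j^{2}z_t^{2}\ \ge\ \frac34\cdot\frac{\ell}{2}-\log2\ \ge\ \frac{\ell}{8}.
\end{align*}
For fixed $t$, the numbers $\mu_j^{2}z_t^{2}$ form a geometric sequence with ratio $4$, and those with $t<S_j$ are at most $\kappa_t^{2}$. Their sum is thus at most $4\kappa_t^{2}/3$. Summing over $j\in\mathcal{J}$,
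\begin{align*}
\frac{|\mathcal{J}|\ell}{8}\le\frac23\sum_{t=T_0+1}^{T}\kappa_t^{2}\le\frac43\gamma^{2}T+\frac83b\ell\big(1+\log(8192a^{2})\big)\le C\ell\big(a^{2}+b\log(2a)\big).
\end{align*}
This proves the first claim. The first requirement of (\ref{eqn:promise}) was used only to get $\gap(y_T)\le\gamma/16$ under index $0$. When $a=\sqrt{b}$, the second requirement already gives $\gap(y_T)\le b\ell/(2\gamma T)=\gamma/512$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:output}]
Keep the initialization and the parameters of Algorithm \ref{algo:main}, and always report the current center. In epoch $k$, write $\nu=\nu_k$. Declare level $j$ \emph{steep} if $\Local[c,r_j,\nu,0]$ returns $\widehat{s}\ge(32Q+1)\nu$. By convention, level $0$ is not steep and level $k+1$ is steep. Bisection finds a non-steep $j$ with $j+1$ steep in at most $\lceil\log_2(k+1)\rceil$ calls. The new center $c'$ is the output of one more call at level $j$. As in the proof of Theorem \ref{thm:main}, with probability at least $1-\delta$ the first center has gap at most $6\nu_0\Delta$ and all calls are good.

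If $j<k$, then Lemma \ref{lem:local}(iii) gives $\gap(c)\ge16Q\nu r_{j+1}=16\nu r_j$. So in all cases $\nu r_j\le\gap(c)/16+\nu r_k$. If $\hs\in B(c,r_j)$, then part (ii) gives $\gap(c')\le\gap(c)/8+\nu r_k$. Otherwise $j\ge1$, and part (iii) gives $s_{\risk}(c,r_j)\le C\nu$. Then (\ref{eqn:slope}) and part (i) bound both $\gap(c)$ and $\gap(c')$ by $C\nu|c-\hs|$, so $\gap(c')\le\omega(C\nu)$. In either case,
\begin{align*}
\gap(c')\le\gap(c)/8+C\nu_k^{2}/\mu.
\end{align*}
By induction, the center reported during epoch $k$ has gap at most $C4^{-k}/\mu$.

By (\ref{eqn:params}), epoch $k$ ends by time $C4^{k}\Lambda_k\log(k+2)$, and it makes at least $4^{k}/C$ queries. So an epoch that begins by time $T$ has $k\le C\log T$ and $\Lambda_k\le C\ell$, which gives the claim. During the initialization we report $y_1$, whose gap is at most $2$.
\end{proof}

\end{document}
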